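# Modeling of learning curves revisited: counterexamples and a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Vilares Ferro, Darriba Bilbao and Ribadas Pena predict a learning curve by fitting a parametric pattern to longer and longer initial segments of it. Their main theorem states that the fitted asymptotes form a monotonic sequence and that the fitted curves converge uniformly. Both assertions are false under the stated hypotheses, so the theorem has no proof at full strength. We give explicit counterexamples to it and to the two correctness theorems derived from it.

We then give a short proof of a corrected statement, for a class of patterns that includes the power family. It rests on one sign rule: the fitted asymptote rises exactly when the new observation exceeds its forecast. For positive patterns with a fixed exponent, the original conclusion for traces without anchors holds if and only if these forecast errors never change sign. For a free exponent, we obtain convergence by also assuming that some curve of the pattern has square-summable residuals.

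## 1. Introduction

Labeled data are expensive, so it is useful to know in advance what accuracy a larger training set would bring. A common approach is to fit a curve to the accuracies observed so far, extrapolate it, and repeat after each new observation. A rule for stopping this process needs some guarantee on how the successive fits evolve.

Vilares Ferro et al. (2017), hereafter VDR, offer such a guarantee in their Theorem 1, on which their proximity criteria depend. Our goal was to simplify its proof. That goal cannot be met as it stands, because the statement fails even for smooth, noiseless curves and ordinary linear regression. We therefore disprove it and prove a corrected version, which has additional hypotheses and covers a specific class of patterns.

Section 2 reviews earlier work and summarizes our results. Section 3 sets out the framework and the original claims. Section 4 proves the corrected statements, and Section 5 gives the counterexamples, the first of which can be checked without reading Section 4. Section 6 concludes.

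## 2. The state of the art

We first discuss the convergence theorem itself, and then the sources of our tools.

### 2.1. Working on correctness

The argument of VDR follows the points where the fitted curves cross one another and the learning curve. It assumes that a fit meets the learning curve at most twice, whereas a least-squares power law meets it at least three times, as the proof of our Theorem 5 shows. It also infers that the asymptotes are monotonic from the fact that the curves increase, a step refuted by Example 1.

The same group went on to study adaptive scheduling and absolute thresholds (Vilares Ferro et al., 2020, 2022a), and we make no assertion about the results of those papers. The convergence statement is repeated in Vilares Ferro et al. (2022b, Section 3.2). We know of no earlier counterexample or correction.

Real learning curves need not be monotonic or concave (Viering and Loog, 2023; Yan et al., 2025). That is a separate difficulty, since all our counterexamples have both properties.

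### 2.2. Working on least squares

Ratliff (1995) studies the effect of one extra point on a regression line, and Bukac (2001) studies the existence of three-parameter exponential fits.

We use four classical ideas. We eliminate a linear parameter as in variable projection (Golub and Pereyra, 1973). We compare optimizers by the exchange argument of monotone comparative statics (Topkis, 1978). The main inequality of Theorem 1 is an instance of the monotonicity of ratios of means (Marshall et al., 1967). Finally, we pass to the limit by the subsequence method familiar from consistency proofs (Jennrich, 1969). Each is proved below in the form needed.

### 2.3. Our contribution

We refute Theorems 1, 2 and 3 of VDR. Our replacement for the first is Theorem 4, whose proof consists of one vector inequality, the sign rule and a passage to the limit. It involves no crossing points and uses no result of VDR. We also give a checkable condition for monotonicity, a valid proximity criterion and a version with anchors.

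## 3. The formal framework

### 3.1. The mathematical support

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbf 1$ for the vector of ones. Monotonicity is meant in the weak sense unless we say otherwise.

**Theorem 1.** *Let $s_1>\dots>s_n>0$ with $n\ge2$. For $b>0$, put*

$$w_b:=(e^{bs_i}-1)_{i\le n},\qquad \mu(b):=\langle\mathbf 1,w_b\rangle/\|w_b\|.$$

*If $b<b'$, then $w_{b',i}/w_{b,i}$ increases strictly with $s_i$, and*

$$\mu(b')<\mu(b),\qquad \|w_b\|/b<\|w_{b'}\|/b'.$$

*Proof.* The map $z\mapsto(1+z)^{b'/b}-1$ is strictly convex, vanishes at $0$ and sends $w_{b,i}$ to $w_{b',i}$. This gives the first assertion.

Rescale $w_b$ and $w_{b'}$ to vectors $p$ and $p'$ whose coordinates sum to $1$. Since $p'_i/p_i$ increases strictly with $p_i$, we have $p'\ne p$, and there is a $\theta$ with $(p'_i-p_i)(p_i-\theta)\ge0$ for all $i$. Summing gives $\langle p'-p,p\rangle\ge0$. Hence $1/\mu(b')=\|p'\|>\|p\|=1/\mu(b)$.

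The last inequality follows from $w_{b,i}/b=\int_0^{s_i}e^{br}\,dr$. ∎

For Theorem 5 only, we also need Descartes' rule of signs for exponential sums (see Jameson, 2006). If $t_1<\dots<t_n$ and the real numbers $r_i$ are not all zero, then the number of real zeros of $s\mapsto\sum_i r_ie^{-st_i}$, counted with multiplicity, is at most the number of sign changes of $(r_1,\dots,r_n)$.

### 3.2. The working hypotheses

As in VDR, a *learning curve* is a positive, strictly increasing, concave function $f$ bounded by $100$. We take it to be continuous on $[1,\infty)$. It is observed at positive integers $x_1<x_2<\cdots$, and we put

$$y_i:=f(x_i),\qquad \bar y_n:=\frac1n\sum_{i\le n}y_i,\qquad \alpha:=\lim_{x\to\infty}f(x).$$

The means $\bar y_n$ increase strictly to $\alpha$.

An *accuracy pattern* in the sense of VDR is a parametric family of smooth, positive, concave, strictly increasing functions on $(0,\infty)$. Their running example, the power family $c-ax^{-b}$, is not positive near $0$. To cover both the definition and the example, we mention positivity explicitly when we use it.

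Fitting means least squares, the criterion used by VDR. As they do, we regard the existence of the fits as part of the notion of a trace. We verify it in every counterexample.

### 3.3. The notational support

The following definition treats several common patterns at once.

**Definition 1.** Let $t:(0,\infty)\to\mathbb R$ be smooth, concave and unbounded above, with $t'>0$ and $t(x_1)=0$. Let $B$ be either $(0,\infty)$ or a nonempty compact subset of it. The *pattern with scale $t$ and exponents $B$* is

$$\Pi:=\{c-ae^{-bt}:\ a>0,\ b\in B,\ c\in\mathbb R\}.$$

It has a *fixed exponent* if $B$ is a single point. We write $t_i:=t(x_i)$.

With $B=(0,\infty)$, the scale $\log(x/x_1)$ gives the power family and $x-x_1$ gives the exponential family.

**Definition 2.** Put $S_n(g):=\sum_{i\le n}(y_i-g(x_i))^2$. A *learning trend of level* $n\ge3$ is a minimizer $g_n=\alpha_n-a_ne^{-b_nt}$ of $S_n$ on $\Pi$. To settle ties, we take $g_{n+1}=g_n$ whenever $g_n$ is still a minimizer. The sequence $\{g_n\}$ is the *learning trace*, $\{\alpha_n\}$ is its *asymptotic backbone*, and

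$$\eta_n:=y_{n+1}-g_n(x_{n+1})$$

is the *forecast error* at level $n$. A trend *with anchor* $\gamma_n>0$ minimizes $S_n(g)+(\gamma_n-g(\infty))^2$ instead.

Traces have no anchors unless stated. Since $c$ is free, the residuals of a trend sum to zero, that is,

$$\alpha_n-\bar y_n=\frac{a_n}{n}\sum_{i\le n}e^{-b_nt_i}. \tag{1}$$

In this notation, VDR assert the following for every accuracy pattern.

- **Claim A** (their Theorem 1). With or without anchors, the backbone is monotonic, and $g_n$ converges uniformly on $(0,\infty)$ to a positive, increasing, continuous function bounded by $100$.
- **Claim B** (the decreasing case of their Theorem 2). Suppose the backbone decreases, and let $z_n$ be the last point where $g_n=g_{n-1}$. Then $\alpha_n-g_n(z_n)$ bounds $|g_j-g_k|$ on $[z_n,\infty)$ for $j,k\ge n$, and it decreases to $0$.
- **Claim C** (their Theorem 3). Let $\chi_n:=\alpha_n-g_n(x_n)$ be the *layer of convergence*. For each $\varepsilon>0$ there is an $N$ such that $\chi_n\le\varepsilon$ if and only if $n\ge N$.

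Our corrections use two conditions.

**Definition 3.** A trace is *one-sided* if its forecast errors are all nonnegative or all nonpositive. The pattern has *finite misfit* if

$$m:=\inf_{g\in\Pi}S(g)<\infty,\qquad\text{where } S(g):=\sum_{i\ge1}(y_i-g(x_i))^2.$$

Any curve with $S(g)<\infty$ has asymptote $\alpha$.

## 4. The abstract model

### 4.1. Correctness

We begin with the effect of one new observation. Its term in $S_{n+1}$ depends only on the value of the curve at $x_{n+1}$, so we use that value as a parameter.

**Theorem 2 (Sign rule).** *The difference $\alpha_{n+1}-\alpha_n$ has the same sign as $\eta_n$. If $\eta_n\ge0$, then*

$$b_{n+1}\le b_n,\qquad \alpha_{n+1}-g_{n+1}(x_{n+1})\ge\alpha_n-g_n(x_{n+1}),\qquad g_{n+1}\ge g_n\ \text{ on }[x_{n+1},\infty).$$

*If $\eta_n\le0$, the three inequalities are reversed.*

*Proof.* If $\eta_n=0$, then $g_n$ minimizes $S_{n+1}$ and $g_{n+1}=g_n$. Assume $\eta_n\ne0$. Write the curves of $\Pi$ as

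$$g=v+k\left(1-e^{-b(t-t_{n+1})}\right),\qquad k>0,$$

so that $g(x_{n+1})=v$ and $g(\infty)=v+k$. Let $(v,k,b)$ and $(v',k',b')$ be the parameters of $g_n$ and $g_{n+1}$.

The first $n+1$ residuals of $g_n$ sum to $\eta_n\ne0$, so $S_{n+1}(g_{n+1})<S_{n+1}(g_n)$. Since $S_n(g_{n+1})\ge S_n(g_n)$, we get $|y_{n+1}-v'|<|y_{n+1}-v|$. Thus $v'-v$ has the sign of $\eta_n$.

Each of the two trends minimizes $S_n$ among the curves that share its value at $x_{n+1}$. From here on we use only this property, so by symmetry we may assume $v'>v$. Apply Theorem 1 with $s_i:=t_{n+1}-t_i$, and put $y:=(y_i)_{i\le n}$ and

$$H(v,b):=v\,\mu(b)-\langle y,w_b\rangle/\|w_b\|.$$

For arbitrary parameters, completing the square gives

$$S_n=\|v\mathbf 1-y-kw_b\|^2=\|v\mathbf 1-y\|^2+\big(k\|w_b\|-H(v,b)\big)^2-H(v,b)^2.$$

At a minimizer with $v$ fixed, therefore, $k\|w_b\|=H(v,b)>0$ and $b$ maximizes $H(v,\cdot)$ on $B$. Adding $H(v,b)\ge H(v,b')$ and $H(v',b')\ge H(v',b)$ yields

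$$(v'-v)\big(\mu(b')-\mu(b)\big)\ge0,$$

so $b'\le b$. Moreover,

$$k'\|w_{b'}\|=H(v',b')\ge H(v',b)>H(v,b)=k\|w_b\|.$$

Since $\|w_{b'}\|/b'\le\|w_b\|/b$, this gives $k'b'>kb$. Hence $k'>k$ and $v'+k'>v+k$. The comparison on $[x_{n+1},\infty)$ follows from $g=v+kb\int_0^{t-t_{n+1}}e^{-br}\,dr$. ∎

A monotonic backbone thus forces monotonic exponents. To use this, we identify the possible limits of the trends.

**Theorem 3.** *Assume finite misfit, and let $g_n=\alpha_n-a_ne^{-b_nt}$ be any curves of $\Pi$ with $\limsup S_n(g_n)\le m$. Every subsequence has a further subsequence along which $(a_n,b_n,\alpha_n)\to(a,b,\alpha)$, where $\alpha-ae^{-bt}$ belongs to $\Pi$ and minimizes $S$.*

*Proof.* For each $i$, the values $g_n(x_i)$ are bounded. By a diagonal argument we may assume that $g_n(x_i)\to h_i$ for all $i$, and that $b_n\to b\in[0,\infty]$. Passing to the limit in finite sums gives $\sum_i(y_i-h_i)^2\le m$, so $h_i\to\alpha$.

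Put $d_i:=\alpha-y_i>0$. We first show that the $h_i$ with $i\ge2$ are not all equal. If they were, they would equal $\alpha$, and $\sum_{i\ge2}d_i^2\le m$. Finite misfit would then give a $\beta_0\in B$ with $\sum_ie^{-2\beta_0t_i}<\infty$. There are two cases.

- If $B=(0,\infty)$, then as $\beta\to\infty$,
$$S(\alpha-d_1e^{-\beta t})\le\sum_{i\ge2}d_i^2-2d_1d_2e^{-\beta t_2}+O(e^{-2\beta t_2}),$$
which is eventually smaller than $m$.
- If $B$ is compact, then $h_2=h_3$ forces $a_n\to0$. So $h_1=\alpha$ too, and $\sum_{i\ge1}d_i^2\le m$. But $S(\alpha-\delta e^{-\beta_0t})<\sum_{i\ge1}d_i^2$ for small $\delta>0$.

Both cases contradict the definition of $m$. Now consider the identity

$$g_n(x_i)-g_n(x_1)=\big(g_n(x_2)-g_n(x_1)\big)\,\frac{1-e^{-b_nt_i}}{1-e^{-b_nt_2}}.$$

If $b=\infty$, it gives $h_i=h_2$ for $i\ge2$. If $b=0$, it makes the bounded sequence $h_i$ affine in $t_i$, hence constant. Therefore $b\in B$.

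It follows that $a_n\to a:=(h_2-h_1)/(1-e^{-bt_2})$ and $\alpha_n\to c:=h_1+a$, with $h_i=c-ae^{-bt_i}$. Since $h_i$ is not constant and tends to $\alpha$, we have $a>0$ and $c=\alpha$. Finally, $S(\alpha-ae^{-bt})=\sum_i(y_i-h_i)^2\le m$. ∎

We can now prove the corrected form of Claim A.

**Theorem 4 (Uniform convergence).** *The backbone of a trace in $\Pi$ is monotonic if and only if the trace is one-sided. Suppose that it is, and that either*

1. *the exponent is fixed and the trends are positive at $x_1$, or*
2. *the pattern has finite misfit.*

*Then $\alpha_n\to\alpha$, and $g_n$ converges to a function $g_\infty=\alpha-ae^{-bt}$ with $a\ge0$ and $b\in B$. This function is increasing, continuous and bounded above by $100$, and $a>0$ in case 2.*

*The convergence is uniform on every interval $I=(\xi,\infty)$, $\xi\ge0$, on which $t$ is bounded below. If the trends are positive on $(\xi,\infty)$, then it is such an interval and $g_\infty$ is positive on it.*

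*Proof.* The equivalence is contained in Theorem 2.

In case 1, the second inequality of Theorem 2 says that $\{a_n\}$ is monotonic. Positivity gives $a_n<\alpha_n$, so (1) yields $0<\alpha_n-\bar y_n\le o(1)\,\alpha_n$. Hence $\alpha_n\to\alpha$, and $\{a_n\}$ is bounded and converges.

In case 2, we have $S_n(g_n)\le m$, so Theorem 3 applies. By Theorem 2, $\{b_n\}$ is monotonic, so all the limits given by Theorem 3 have the same $b$. They also have the same $a$, because $S(\alpha-ae^{-bt})$ is strictly convex in $a$ where it is finite.

In both cases, then, $(a_n,b_n,\alpha_n)\to(a,b,\alpha)$ with $b>0$. When $t$ is bounded below, $e^{-\beta t}$ and its derivative in $\beta$ are uniformly bounded for $\beta$ near $b$. This gives uniform convergence on $I$.

If the trends are positive on $(\xi,\infty)$, then $g_3>0$ bounds $t$ below there, and $g_\infty\ge0$ there. As $g_\infty$ is either strictly increasing or the constant $\alpha>0$, it is positive on this open interval. ∎

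When the trends are positive on $(0,\infty)$, as the definition of VDR requires, this is the full conclusion of Claim A. With a fixed exponent, one-sidedness is then both necessary and sufficient for that conclusion. For the power family, the convergence is uniform on $(\xi,\infty)$ for every $\xi>0$.

One-sidedness can often be read from the learning curve, whatever the sampling positions.

**Theorem 5.** *Let $B=(0,\infty)$ and $f=\Phi\circ t$ on $[x_1,\infty)$, with $\Phi'>0$. If $\log\Phi'$ is convex (resp. concave), then $\eta_n\ge0$ (resp. $\eta_n\le0$) for all $n$.*

*Proof.* Put $r(\tau):=\Phi(\tau)-\alpha_n+a_ne^{-b_n\tau}$ and $R(s):=\sum_{i\le n}r(t_i)e^{-st_i}$. Differentiating $S_n$ in its three parameters gives $R(0)=R(b_n)=R'(b_n)=0$. By Descartes' rule, the $r(t_i)$ either all vanish or change sign at least three times. Either way, $r$ has three zeros in $[t_1,t_n]$, and $r'$ has two zeros before the third of them.

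Now $r'$ has the sign of $\log\Phi'(\tau)-\log(a_nb_n)+b_n\tau$. If this function is convex, it is nonnegative beyond any two of its zeros. So $r$ increases from its third zero onwards, and $\eta_n=r(t_{n+1})\ge0$. The concave case is symmetric. ∎

For the power family, the concave case includes the curves $\alpha-a(x+d)^{-b}$ and $\alpha-ae^{-bx}$, with $a,b,d>0$. Both have finite misfit, by comparison with $\alpha-ax^{-b}$ and $\alpha-x^{-1}$ respectively. The convex case includes the finite sums $\alpha-\sum_jc_jx^{-\beta_j}$ with $c_j,\beta_j>0$.

We turn to a proximity criterion, which does not need finite misfit.

**Theorem 6 (Correctness).** *Suppose the backbone is monotonic and $\inf_ng_n(x_1)>-\infty$. Then $\alpha_n\to\alpha$, and*

$$\varepsilon_n:=\max\{\alpha_n,\alpha\}-\bar y_n$$

*decreases strictly to $0$. For $k\ge j\ge n$,*

$$|g_j-f|\le\varepsilon_n\ \text{ on }[x_j,\infty),\qquad |g_j-g_k|\le\varepsilon_n\ \text{ on }[x_k,\infty),\qquad \chi_j\le\varepsilon_n.$$

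*If the backbone decreases, then $\varepsilon_n=\alpha_n-\bar y_n$ and Claim C holds.*

*Proof.* Suppose the backbone increases. For $l\ge n$, repeated use of Theorem 2 gives $y_{l+1}\ge g_l(x_{l+1})\ge g_n(x_{l+1})$. Letting $l\to\infty$ and using (1), we get $\alpha\ge\alpha_n>\bar y_n$.

Suppose instead that it decreases. Then $b_n\ge b_3$, and $a_n=\alpha_n-g_n(x_1)$ is bounded, so the right-hand side of (1) tends to $0$.

In both cases $\alpha_n\to\alpha$, and so $\varepsilon_n$ decreases strictly to $0$. The mean of $g_j$ over $x_1,\dots,x_j$ is $\bar y_j$, so $g_j(x_j)\ge\bar y_j\ge\bar y_n$. On $[x_j,\infty]$, both $g_j$ and $f$ therefore take values in $[\bar y_n,\max\{\alpha_n,\alpha\}]$, which gives the three bounds.

For a decreasing backbone we have $\alpha_n\ge\alpha$, and Theorem 2 gives $\chi_{n+1}\le\alpha_n-g_n(x_{n+1})<\chi_n$. The layers thus decrease to $0$, which proves Claim C. ∎

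As with the bound proposed by VDR, $\varepsilon_n$ is computable from the observations in the decreasing case, and involves the unknown $\alpha$ in the increasing one.

### 4.2. Robustness

VDR use anchors to damp irregular observations, and require by definition that an anchored backbone converge monotonically to $\alpha$. Under that requirement their canonical anchors, $\gamma_{n+1}=\alpha_n$, also tend to $\alpha$. This is the only property of the anchors that we need.

**Theorem 7.** *Assume finite misfit, and let $\{g_n\}$ be a trace with anchors $\gamma_n\to\alpha$, or without anchors. Then $\alpha_n\to\alpha$. If $S$ has only one minimizer on $\Pi$, then $g_n$ converges to it, with all the properties stated for $g_\infty$ in Theorem 4.*

*Proof.* Comparing $g_n$ with the curves for which $S$ is finite gives $S_n(g_n)\le m+(\gamma_n-\alpha)^2$, the last term being absent without anchors. Theorem 3 then gives $\alpha_n\to\alpha$. If the minimizer is unique, it also gives convergence of all three parameters, and we conclude as in Theorem 4. ∎

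## 5. The counterexamples

### 5.1. The setting

Examples 1 to 5 use $u(x):=(1+x)^{-b}$, with $b$ fixed, and the pattern

$$\pi(p,\lambda):=p+\lambda(1-u),\qquad p,\lambda>0.$$

Its curves are smooth, positive, bounded, concave and strictly increasing on $(0,\infty)$, so it meets the definition of VDR exactly. Put $u_i:=u(x_i)$, $P_n:=\sum_{i\le n}u_i$ and $Q_n:=\sum_{i\le n}u_i^2$.

The unique least-squares fit $g_n=\alpha_n-\lambda_nu$ has

$$\lambda_n=\frac{\sum_{i<j\le n}(u_i-u_j)(y_j-y_i)}{\sum_{i<j\le n}(u_i-u_j)^2},\qquad \alpha_n=\bar y_n+\frac{\lambda_nP_n}{n}.$$

By the mean value theorem, $\lambda_n$ is a weighted mean of values of $\theta:=-f'/u'$. In these examples $0<\theta<15$ and $f>49$, so $0<\lambda_n<\alpha_n$. The fit therefore belongs to $\pi$. It is also the trend for the fixed-exponent pattern with scale $\log\frac{1+x}{1+x_1}$.

We need two further facts. First, the residuals are orthogonal to $\mathbf 1$ and $(u_i)$, so they either all vanish or change sign at least twice. If $f$ is a convex (resp. strictly concave) function of $u$, it follows that $\eta_n\ge0$ (resp. $\eta_n<0$).

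Second, the normal equations at levels $n$ and $n+1$ give $\sum_{i\le n}(g_{n+1}-g_n)(x_i)\,(u_i-u_{n+1})=0$. Equivalently,

$$\alpha_{n+1}-\alpha_n=\kappa_n(\lambda_{n+1}-\lambda_n),\qquad \kappa_n:=\frac{Q_n-u_{n+1}P_n}{P_n-nu_{n+1}}\in[u_n,u_1]. \tag{2}$$

### 5.2. The convergence theorem

**Example 1 (The backbone need not be monotonic).** Take $b=1$ and $x_i=2^i-1$, so that $u_i=2^{-i}$. Let $\psi$ be smooth and supported in $[8,30]$, with $\psi(15)=1$. For small $\varepsilon>0$, the function

$$f:=90-10u+\varepsilon\psi$$

is a smooth, strictly concave learning curve. Only its fourth observation differs from $90-10u$. Hence $\alpha_3=90$, and $\alpha_n=90+\varepsilon(Q_n-u_4P_n)/(nQ_n-P_n^2)$ for $n\ge4$. In particular,

$$\alpha_3=90,\qquad \alpha_4=90+\tfrac{14}{23}\varepsilon,\qquad \alpha_5=90+\tfrac38\varepsilon.$$

Thus $\alpha_3<\alpha_4>\alpha_5$, and Claim A is false.

Discarding finitely many levels, or asking only for pointwise convergence, does not rescue the claim.

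**Example 2 (The trends need not converge).** Take $b=1/2$, $x_i=i$ and

$$f(x):=50+\frac12\int_0^x\theta(s)(1+s)^{-3/2}\,ds,$$

where $\theta$ is smooth, $1\le\theta\le2$ and $|\theta'(s)|\le1/(1+s)$. Then $50<f\le52$, $f'>0$ and $f''/f'=\theta'/\theta-\frac{3}{2(1+x)}<0$. So $f$ is a learning curve.

Suppose that $\theta$ eventually equals a constant $\theta_0$. Then $y_i=C-\theta_0u_i+\zeta_i$ for some $C$, with only finitely many $\zeta_i\ne0$. Since $P_n\le2\sqrt n$ and $Q_n\to\infty$,

$$\lambda_n-\theta_0=-\frac{\sum_{i\le n}\zeta_i(u_i-P_n/n)}{Q_n-P_n^2/n}\longrightarrow0.$$

As $\lambda_n$ depends only on $\theta$ on $[0,n]$, we can build $\theta$ in stages. Hold it at $1$ until $\lambda_n<4/3$. Move it smoothly to $2$, which the bound on $\theta'$ permits because $\int^\infty ds/(1+s)$ diverges. Hold it there until $\lambda_n>5/3$, move it back to $1$, and repeat.

For the resulting curve, $g_n(8)-g_n(3)=\lambda_n/6$ has no limit. By (2), the backbone is not even eventually monotonic.

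**Example 3 (Anchored trends need not converge).** Take $b=1/2$, $x_i=i$ and $f:=90-10u$. The ratio $R_n:=P_n/Q_n$ increases to infinity. Split the levels into consecutive finite blocks, on each of which $R_n$ at least doubles. Let $\delta_n:=1/R_N$, where $N$ is the last level of the block containing $n$. Put

$$g_n:=90+\delta_n-(10+\delta_nR_n)u,\qquad \gamma_n:=90+\delta_n+\delta_n\,(n-P_n^2/Q_n).$$

We have $g_n\in\pi$, and $\gamma_n>0$ by the Cauchy–Schwarz inequality. The residuals $\delta_n(R_nu_i-1)$ are orthogonal to $(u_i)$ and sum to $g_n(\infty)-\gamma_n$. These are the normal equations, so $g_n$ is the trend with anchor $\gamma_n$.

The backbone $90+\delta_n$ decreases to $\alpha=90$, as VDR require. Yet $\delta_nR_n$ equals $1$ at the end of each block and is at most $1/2$ at its start, so the trends do not converge. The hypothesis on the anchors in Theorem 7 therefore cannot simply be dropped.

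### 5.3. The proximity criteria

**Example 4 (Claim B fails).** Take $b=1$, $x_i=2^i-1$ and $f:=90-7u^2$. This learning curve is strictly concave in $u$, so the backbone decreases strictly by Theorem 2. By (2), $g_n$ and $g_{n+1}$ meet only where $u=\kappa_n$. Since $P_n\to1$, $Q_n\to1/3$ and $\sum_iu_i^3=1/7$,

$$\kappa_n\to\frac13,\qquad \lambda_n=7\,\frac{\sum_{i\le n}u_i^3-P_nQ_n/n}{Q_n-P_n^2/n}\to3.$$

The bound in Claim B at level $n+1$ is $\lambda_{n+1}\kappa_n$, which tends to $1$ rather than $0$.

**Example 5 (Claim C fails).** Take $b=1$, the positions $1,2,3,11,12,13,\dots$, and

$$f(x):=\begin{cases}50+x/10-u(x)/100,&x\le11,\\ 52.3-14.41\,u(x),&x\ge11.\end{cases}$$

This is a continuously differentiable, strictly concave learning curve. It is convex in $u$, so the backbone increases. Direct calculation gives

$$\chi_3=\frac{\lambda_3}{4}=\frac{27}{140}+\frac1{400}<0.196<\frac{51}{260}+\frac1{1200}=\frac{\lambda_4}{12}=\chi_4.$$

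Claim C thus fails for $\varepsilon=0.196$.

### 5.4. The power family

Every curve $c-ax^{-b}$ is unbounded below near $0$, so no sequence of them converges uniformly on $(0,\infty)$ to a positive function. Monotonicity also fails for this family, for any choice of sampling positions.

**Example 6.** Let $g^*(x):=90-10/x$ and $f:=g^*+\varepsilon\psi$ on $[1,\infty)$, where $\psi$ is smooth, compactly supported in $(x_3,x_5)$ and equal to $1$ at $x_4$. For small $\varepsilon>0$ this is a learning curve, and $S(g^*)=\varepsilon^2$.

We first check that the trends exist. For $g=c-ax^{-b}$, the ratio $(g(x_3)-g(x_1))/(g(x_3)-g(x_2))$ depends only on $b$. It is continuous, and strictly increasing by Theorem 1. Hence $(a,b,c)\mapsto(g(x_i))_{i\le3}$ is a homeomorphism onto an open set. For small $\varepsilon$, the parameters with $S_3\le\varepsilon^2$ therefore form a compact set. This set contains all parameters with $S_n\le S_n(g^*)$, so each $S_n$ attains its minimum. Also, $g_3=g^*$.

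Now $\eta_3=\varepsilon$, so $\alpha_4>\alpha_3=90$ by Theorem 2. But $\alpha_n\to90$ by Theorem 7, so the backbone is not monotonic.

## 6. Conclusions

A concave, increasing and bounded learning curve need not produce either a monotonic backbone or a convergent trace. For the patterns considered here, the backbone is monotonic exactly when the forecast errors keep their sign. Uniform convergence then follows from positivity when the exponent is fixed, and from finite misfit in general. These results concern the formal guarantees of VDR and do not contradict their measurements on part-of-speech taggers.

We do not claim that finite misfit is necessary, nor that the uniqueness assumed in Theorem 7 is. Exact conditions for convergence with a free exponent, or with anchors, remain to be found.
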